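\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\PR}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\ee}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Aut}{\operatorname{Aut}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{The mean-field phase of sparse exponential random graphs\\ with an even cycle penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exponential random graphs on $n$ vertices in which each edge has weight $p$ and each copy of a fixed graph $H$ has weight $\ee^{-\theta}$. We assume $n^{-1/m_2}\le p\le n^{-\eps}$, where $m_2$ is the $2$-density of $H$, and let $\theta\in(0,\infty]$ depend on $n$ in any way. For strictly $2$-balanced Sidorenko graphs of minimum degree at least two, we find the log partition function and the edge probability up to a factor $1+o(1)$ in an explicit region of parameters. For the cycle $C_{2\ell}$ this region is $\xi\le n^{-\eps}$, where $\xi=(1-\ee^{-\theta})^\ell p^{2\ell-1}n^{\ell-1}$. For $\ell=2,3,5$ it is optimal: when $\xi\ge n^{\eps}$, the mean-field approximation is wrong by a power of $n$. For the four-cycle we also solve this second phase. There the log partition function is asymptotic to $c_*p^{1/2}n^{3/2}$, with an explicit constant $c_*=0.3184\ldots$ that does not depend on $\theta$.
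\end{abstract}

\noindent\emph{AMS subject classifications.} Primary 05C80; secondary 60C05, 05C35.\\
\emph{Keywords.} Sparse random graphs, exponential random graphs, mean-field approximation, phase transition.

\section{Introduction}

An exponential random graph model is a Gibbs measure on the simple graphs with $n$ labelled vertices, whose energy is a linear combination of subgraph counts. We consider the two-parameter family in which both parameters are negative. Fix a graph $H$. Write $|G|$ for the number of edges of $G$ and $\HH(G)$ for the number of copies of $H$ in $G$, and put
\begin{equation}\label{model}
\PR^{(n)}(G)=Z_n^{-1}p^{|G|}\ee^{-\theta\HH(G)},\qquad Z_n=\sum_Gp^{|G|}\ee^{-\theta\HH(G)}.
\end{equation}
Both $p\in(0,1)$ and $\theta\in(0,\infty]$ depend on $n$. We use the convention $\infty\cdot0=0$, so that $\theta=\infty$ forbids $H$, and we write $\zeta=1-\ee^{-\theta}$. The two basic quantities are $\log Z_n$, on which likelihood inference rests, and the probability $\PR^{(n)}(X_{12}=1)$ that a given edge is present.

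In the dense case $\log Z_n$ is given by a variational principle, see Chatterjee and Diaconis \cite{CDi} and Radin and Yin \cite{RY}. Chatterjee and Dembo \cite{CDe} bounded the error in this mean-field approximation, and their bounds were improved by Eldan \cite{El} and Augeri \cite{Au}. Sparse models of other kinds are treated by Mukherjee \cite{Mu}, Cook and Dembo \cite{CoD}, and Chakraborty et al.\ \cite{CHH}. Yin and Zhu \cite{YZ} asked how fast the edge probability decays when all parameters are negative and diverge, possibly at different rates. In our notation, they answered this when $n^2p\to0$ and $\theta\to0$. They also used \cite{CDe} to find $\log Z_n$ when $H$ is a star and $p$ decays slowly. In both cases $H$ has no effect on the answer. They count homomorphisms of $H$. We count copies, since in a sparse graph the non-injective homomorphisms act as additional terms for smaller graphs.

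When $H$ does affect the answer, most is known for $\theta$ of order one or infinite. Jenssen, Perkins, Potukuchi and Simkin \cite{J1,J2} and Kwan and Pham \cite{KP} treated the critical window $p=\Theta(n^{-1/m_2})$, where $m_2$ is the $2$-density of $H$. The variational problem for avoiding a Sidorenko graph is solved in \cite{KP}. These results, and those of Kozma and Samotij \cite{KS} for larger $p$, have an additive error $o(n^2p)$. For bipartite $H$ above the window, $\log Z_n$ is itself $o(n^2p)$, so they do not determine it. For forbidden even cycles, the work of Kleitman and Winston \cite{KW}, Kohayakawa, Kreuter and Steger \cite{KKS}, and Morris and Saxton \cite{MS} gives estimates in this range that lose constant or logarithmic factors.

We obtain estimates with relative error $o(1)$ for penalties of any strength, in regions where the edge probability can be smaller than $p$ by a power of $n$. The outcome is most complete for $H=C_4$. Fix $\eps>0$, let $n^{-2/3}\le p\le n^{-\eps}$, and let $q$ solve $q=p\exp(-\zeta n^2q^3)$. Then
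\begin{align*}
\log Z_n&\sim\frac{n^2q}2\Big(1+\frac34\log\frac pq\Big),&\PR^{(n)}(X_{12}=1)&\sim q&&\text{if }\zeta^2p^3n\le n^{-\eps},\\
\log Z_n&\sim c_*p^{1/2}n^{3/2},&\PR^{(n)}(X_{12}=1)&\sim c_*\sqrt{p/n}&&\text{if }\zeta^2p^3n\ge n^{\eps}.
\end{align*}
Here $c_*=(1-u_*)\sqrt{u_*}$, and $u_*$ is the positive root of $1-u=\ee^{-3u/2}$. The first line is the mean-field prediction with $\theta$ replaced by $\zeta$. The value in the second line is attained by placing random matchings along the edges of an extremal $C_4$-free graph, and no product measure comes close to it. We do not treat the strip $\zeta^2p^3n=n^{o(1)}$.

The paper has three further sections. Section \ref{hyper} proves an entropy inequality for Gibbs measures on hypergraphs (Theorem \ref{entropy}). It turns balanced supersaturation into an upper bound on the partition function without losing a constant factor. Section \ref{sid} proves a matching lower bound (Theorem \ref{lower}) and deduces the mean-field asymptotics for strictly $2$-balanced Sidorenko graphs in an explicit region (Theorem \ref{main}). Section \ref{cycles} shows that this region is optimal for $C_4$, $C_6$ and $C_{10}$ (Theorem \ref{boundary}). For these cycles and $\theta\to0$ it locates the curve at which the Chatterjee--Dembo approximation fails (Theorem \ref{naive}). It ends by solving the second phase for $C_4$ (Theorem \ref{square}).

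\section{Hypergraphs}\label{hyper}

Let $\HH$ be a $k$-uniform hypergraph on a set $V$ of size $N$, with $k\ge3$ fixed. For $G\subseteq V$, let $\HH(G)$ be the number of hyperedges inside $G$. Put
\[
Q_m=\sum_{|G|=m}\ee^{-\theta\HH(G)}.
\]
Choose an $m$-set $G$ with probability $\ee^{-\theta\HH(G)}/Q_m$, and list its elements in a uniformly random order $W_1,\dots,W_m$. Let $\eta_i=\{W_1,\dots,W_i\}$. For $0\le i<m$, let $\pi_i$ be the law of $W_{i+1}$ given $\eta_i$, let $\lambda_i=m\pi_i$, and let $h_i$ be the conditional entropy of $W_{i+1}$ given $\eta_i$. The chain rule and exchangeability give
\begin{equation}\label{chain}
\log(m!\,Q_m)=\sum_{i<m}h_i-\theta\,\E\HH(G),\qquad
h_i-h_j=I(W_{j+1};\eta_j\mid\eta_i)=\E\,\mathrm{KL}(\pi_j\|\pi_i)
\end{equation}
for $i\le j$. In particular $h_i$ is nonincreasing, it lies in $[0,\log N]$, and
\begin{equation}\label{few}
\zeta\,\E\HH(G)\le m\log N\qquad\text{whenever }Q_m\ge1.
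\end{equation}

For $\lambda:V\to[0,\infty)$ write $\lambda^S=\prod_{e\in S}\lambda(e)$. Given $\nu:\HH\to[0,1]$, put
\[
d(S)=\sum_{C\in\HH,\ C\supseteq S}\nu(C)\lambda^{C\setminus S}.
\]
We call a function $\lambda$ of total mass $m$ \emph{$(\mu,\delta)$-rich} if some $\nu$ satisfies
\[
\sum_C\nu(C)\lambda^C\ge\mu m,\qquad
d(S)\le\begin{cases}\mu N^{\delta/(20k)}&\text{if }|S|=1,\\ \mu N^{-\delta}&\text{if }2\le|S|<k.\end{cases}
\]
This is a weighted form of the balanced supersaturation of \cite{MS}. The idea of conditioning on part of $G$ to make the rest nearly independent is used in \cite{KS,J2}.

\begin{theorem}\label{entropy}
Fix $\delta>0$. Assume that $m\ge N^\delta$, $Q_m\ge1$ and $\mu>0$. Let $P_i$ be the probability that $\lambda_i$ is $(\mu,\delta)$-rich. Then
\[
\log(m!\,Q_m)\le m\log N-\zeta\mu\bigg(k(k-1)\sum_{i<m}\Big(1-\frac im\Big)\Big(\frac im\Big)^{k-2}P_i-O\big(mN^{-\delta/(20k)}\big)\bigg),
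\]
where the implied constant depends only on $k$ and $\delta$.
\end{theorem}

\begin{proof}
Put $g_j=h_j-\theta\,\E[\HH(\eta_{j+1})-\HH(\eta_j)]$. Then $\sum_{j<m}g_j=\log(m!\,Q_m)$ and $g_0\le\log N$. For $e\ne f$, let $\chi_j(e,f)$ count the hyperedges in $\eta_j\cup\{e,f\}$ that contain both $e$ and $f$. Set $\chi_j(e,e)=0$. Given $\eta_j$, let $W',W''$ be independent samples from $\pi_j$. By exchangeability, the Gibbs variational inequality and $-\log x\ge1-x$,
\[
g_j-g_{j+1}=I(W_{j+1};W_{j+2}\mid\eta_j)+\theta\,\E\chi_j(W_{j+1},W_{j+2})\ge\E\big[1-\ee^{-\theta\chi_j(W',W'')}\big]=:b_j.
\]
Therefore
\begin{equation}\label{sumb}
\log(m!\,Q_m)\le m\log N-\sum_{j\le m-2}(m-1-j)b_j.
\end{equation}
Mark each hyperedge with probability $\zeta$, independently of each other and of everything else. Then $b_j$ is the probability that one of the hyperedges counted by $\chi_j(W',W'')$ is marked.

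Let $\tau=N^{-\delta/k}$, $\beta=\tau^{1/20}$ and $r=\lceil\tau m\rceil$. Since $\sum_i(h_i-h_{i+r})\le r\log N$, all but $O(\beta m)$ indices $i$ satisfy $i\ge1$, $j:=i+r\le m-2$ and $h_i-h_j\le\tau^{1/2}$. By \eqref{sumb}, it suffices to show for each such $i$ that
\begin{equation}\label{bj}
b_j\ge\frac{\zeta\mu}m\Big(k(k-1)(i/m)^{k-2}P_i-O(\beta)\Big).
\end{equation}
Write $\lambda=\lambda_i$. Choose $\nu$ as a function of $\eta_i$ to witness richness, and take $\nu=0$ if $\lambda$ is not rich.

First we couple the sequence with independent samples. For $u=1,\dots,r$ in turn, couple $W_{i+u}$ optimally with a sample $Y_u$ from $\pi_i$, conditionally on the past. Then couple $W'$ with $Y_{r+1}$ and, conditionally independently, $W''$ with $Y_{r+2}$ in the same way. Given $\eta_i$, the $Y_u$ are independent with law $\pi_i$. Call an index \emph{bad} if its coupling fails. Also call $u\le r$ bad if $W_{i+u}$ lies in a marked hyperedge $C\subseteq\eta_j$ with $|C\setminus\eta_i|\ge2$. By \eqref{chain} and Pinsker's inequality, each coupling fails with probability $O(\tau^{1/4})$. The second event has probability $O(\zeta\,\E\HH(G)\,r/m^2)=O(\tau\log N)$ by \eqref{few}. So each index is bad with probability $O(\tau^{1/4})$.

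For $J\subseteq[r+2]$ let $Y_J=\{Y_u:u\in J\}$. We read $d(Y_J)$ and $\nu(Y_J)$ as zero if a value is repeated. For $1\le s<k$ put
\[
U_{s,u}=\sum_{J\ni u,\ |J|=s}d(Y_J).
\]
We have $\E[U_{s,u}\mid\eta_i]=O(\mu\tau^{s-1}/\beta)$. Now condition also on distinct values of the samples indexed by one such $J$. The sets $J'$ with a given intersection $J'\cap J=J_0$ contribute $O(\tau^{s-|J_0|}d(Y_{J_0}))$ to the mean of $U_{s,u}$. This is again $O(\mu\tau^{s-1}/\beta)$, because $d(Y_{J_0})\le\mu\tau^k$ when $|J_0|\ge2$. Hence $\|U_{s,u}\|_2=O(\mu\tau^{s-1}/\beta)$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{bad}
\E\big[\one_{u\text{ bad}}\,U_{s,u}\big]=O(\beta\mu\tau^{s-1}).
\end{equation}

Call a set $S$ with $2\le|S|<k$ \emph{hit} if $S=C\setminus\eta_i$ for some marked $C$. Let $B_s$ be the sum of $d(S)\lambda^S$ over the hit sets of size $s$. If $J\subseteq[r]$ and $Y_J$ is hit, then $J$ contains a bad index. Thus $\binom rs s!\,m^{-s}\,\E B_s=O(r\beta\mu\tau^{s-1})$ by \eqref{bad}, that is,
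\begin{equation}\label{hit}
\E B_s=O(\beta\mu m).
\end{equation}

Next consider the sum of $\nu(Y_{J\cup\{r+1,r+2\}})$ over the $(k-2)$-sets $J\subseteq[r]$. Its mean is at least $\binom r{k-2}k!\,m^{1-k}\mu P_i$. We discard three kinds of terms. Each kind has expected total $O(\beta\mu\tau^{k-2}/m)$.
\begin{itemize}
\item Terms in which $J$ has a bad index. Averaging over $Y_{r+1},Y_{r+2}$ turns $\nu$ into $2m^{-2}d(Y_J)$, and \eqref{bad} applies with $s=k-2$.
\item Terms in which $r+1$ or $r+2$ is bad. Averaging over the other of these two samples gives a factor $m^{-1}$, and \eqref{bad} applies with $s=k-1$.
\item Terms whose hyperedge contains a hit set. Here we use \eqref{hit}.
\end{itemize}
Call a $(k-2)$-set $T\subseteq\eta_j\setminus\eta_i$ a \emph{witness} if $T\cup\{W',W''\}$ is a marked hyperedge containing no hit set. Whether this hyperedge contains a hit set does not depend on its own mark. Since $\nu\le1$, the remaining terms show that
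\begin{equation}\label{wit}
\E\,\#\{\text{witnesses}\}\ge\frac{\zeta\mu}m\Big(\frac rm\Big)^{k-2}\big(k(k-1)P_i-O(\beta)\big).
\end{equation}

Finally, condition on $\eta_j$, $W'$, $W''$ and the marks. Then $\eta_i$ is a uniform $i$-subset of $\eta_j$. If $T$ is a witness, then $T\cup\{W',W''\}$ is the only marked hyperedge through $W'$ and $W''$ in $\eta_i\cup T\cup\{W',W''\}$, since any other would produce a hit set. So the union $\eta_i\cup T$ determines both $T$ and $\eta_i$. The conditional mean number of witnesses is therefore at most
\[
\binom j{i+k-2}\Big/\binom ji\le(r/i)^{k-2}.
\]
It is zero unless a hyperedge counted by $\chi_j(W',W'')$ is marked. Hence the left side of \eqref{wit} is at most $(r/i)^{k-2}b_j$, which proves \eqref{bj}.
\end{proof}

To apply the theorem we need to know that $\lambda_i$ is spread out. This holds at the most likely size.

\begin{lemma}\label{spread}
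Let $0<p\le1$, and assume that $m\ge2$ maximizes $Q_mp^m$. Then $Q_m\ge Q_mp^m\ge1$, and for all $i<m$,
\[
\E\max_e\lambda_i(e)\le p,\qquad \E\max_{e\ne f,\ e,f\notin\eta_i}\PR(e,f\in G\mid\eta_i)\le p^2.
\]
\end{lemma}

\begin{proof}
The first claim holds because $Q_0=1$. Let $Q_m(\eta)$ be the part of $Q_m$ that comes from sets containing $\eta$. Then $\PR(\eta_i=\eta)=Q_m(\eta)/(\binom miQ_m)$. Removing elements cannot create hyperedges. So for an $s$-set $S$ disjoint from $\eta$,
\[
\PR(S\subseteq G\mid\eta_i=\eta)\le Q_{m-s}(\eta)/Q_m(\eta).
\]
The right side does not depend on $S$. For $s=1,2$ its mean is at most $\binom{m-s}iQ_{m-s}/(\binom miQ_m)\le(1-i/m)p^s$. It remains to note that $\PR(e\in G\mid\eta_i)=(1-i/m)\lambda_i(e)$ for $e\notin\eta_i$.
\end{proof}

\section{Sidorenko Graphs}\label{sid}

Let $H$ have $v$ vertices, $k$ edges and minimum degree at least two. For a set $S$ of edges, let $v(S)$ be the number of vertices it spans. We assume that $H$ is \emph{strictly $2$-balanced}:
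\[
m_2':=\max_{S\subseteq E(H),\ 2\le|S|<k}\frac{|S|-1}{v(S)-2}<m_2:=\frac{k-1}{v-2}.
\]
We also assume that $H$ is \emph{Sidorenko}: it has at least $w^va^k$ homomorphisms into every graph with $w$ vertices and $aw^2/2$ edges. Even cycles and the graphs $K_{s,t}$ with $s,t\ge2$ have both properties.

Let $V$ be the edge set of $K_n$, so that $N=\binom n2$, and let $\HH$ be the hypergraph of copies of $H$. Each pair of vertices is an edge of the same number $D\asymp n^{v-2}$ of copies, and $ND/k\sim n^v/|\Aut H|$. From now on we assume, for some fixed $\eps>0$, that
\begin{equation}\label{range}
\eps n^{-1/m_2}\le p\le n^{-\eps}.
\end{equation}
We write $L=\log n$. The mean-field prediction for $\log Z_n$ is
\begin{equation}\label{F}
F_n=\max_{x>0}N\Big(x\log\frac{\ee p}x-\frac{\zeta D}kx^k\Big)=Nq\Big(1+\frac{k-1}k\,y\Big),
\end{equation}
where the maximizer $q$ and the number $y$ are determined by
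\begin{equation}\label{q}
y=\log(p/q)=\zeta Dq^{k-1}.
\end{equation}
Considering the cases $y\le1$ and $y>1$ separately, we see that
\begin{equation}\label{qsize}
q=\Omega(n^{-1/m_2}),\qquad y=O(L),\qquad q=n^{o(1)}\min\{p,(\zeta D)^{-1/(k-1)}\}.
\end{equation}
Put $\sigma=1-1/\ell$ if $H=C_{2\ell}$, and $\sigma=1/k$ otherwise. In both cases $\sigma\le1/m_2<1$. Define
\[
M(p)=n^2p\,(np^{m_2'})^{-\sigma}.
\]
We will show that the prediction is correct when $Nq$ exceeds $M(p)$ by a power of $n$. We begin with two supersaturation lemmas. The treatment of degenerate walks in the first is close to that of Janzer \cite{Ja}. The vertex sampling in the second is due to Jiang and Longbrake \cite{JL}, and we carry it out with the sharp constant.

\begin{lemma}\label{count}
Fix $\gamma>0$. As $w\to\infty$, every graph with $w$ vertices and $aw^2/2$ edges, where $a\ge w^{\gamma-\sigma}$, contains at least $(1-o(1))w^va^k/|\Aut H|$ copies of $H$.
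\end{lemma}

\begin{proof}
Only $O(w^{v-1})$ homomorphisms fail to be injective, which settles the case $\sigma=1/k$.

Let $H=C_{2\ell}$, and let $\bar d=aw\ge w^{1/\ell+\gamma}$ be the average degree. Consider a subgraph with adjacency matrix $A$ and degrees at most $\Delta$, and put $T=\operatorname{tr}A^{2\ell}$. The absolute moments of the spectral measure at a vertex $x$ are log-convex. So for $2\le i\le2\ell-2$,
\[
(A^i)_{xx}(A^{2\ell-i})_{xx}\le(A^2)_{xx}(A^{2\ell-2})_{xx}\le\Delta\big((A^{2\ell})_{xx}\big)^{1-1/\ell}.
\]
By H\"older's inequality, $O(\Delta w^{1/\ell}T^{1-1/\ell})$ closed walks of length $2\ell$ repeat a vertex. It therefore suffices to find a subgraph with $T\ge(1-o(1))\bar d^{\,2\ell}$ and $w\Delta^\ell=o(T)$.

If at most a fraction $1/\log w$ of the edges meet a vertex of degree above $\bar d\log^5w$, the other edges form such a subgraph. Otherwise, for some $\Delta\ge\bar d\log^5w$, there are $\Omega(\bar dw/\log^2w)$ edges whose larger endpoint degree lies in $(\Delta/2,\Delta]$. These edges are covered by $2\bar dw/\Delta$ vertices, so they form a subgraph of spectral radius $\Omega(\sqrt{\bar d\Delta}/\log^2w)$. Then $T=\Omega((\bar d\Delta/\log^4w)^\ell)$, which meets both requirements.
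\end{proof}

\begin{lemma}\label{rich}
Fix $0<\gamma<1-m_2'/m_2$, and let $n^{-1/m_2}\le\kappa\le1$. Assume that $\lambda:V\to[0,\kappa]$ has total mass $m\ge n^\gamma M(\kappa)$. Then there is $\nu:\HH\to[0,1]$ with
\[
\sum_C\nu(C)\lambda^C\ge\mu m,\qquad \mu=(1-o(1))\frac Dk\Big(\frac mN\Big)^{k-1},
\]
such that $d(S)=O(\mu L)$ for $|S|=1$ and $d(S)=O(\mu Ln^{-\gamma})$ for $2\le|S|<k$. The estimates are uniform in $\lambda$. In particular $\lambda$ is $(\mu,\gamma/3)$-rich for large $n$.
\end{lemma}

\begin{proof}
Put $u=n^{-\gamma}\kappa^{m_2'}$, $w=un$ and $a=m/(\kappa N)$. Then $w\ge n^{\Omega(1)}$ and $a\ge n^{\gamma(1-\sigma)}w^{-\sigma}$. Form a random graph $B$ by keeping each vertex with probability $u$, and each pair $e$ of kept vertices with probability $\lambda(e)/\kappa$. Its number of edges has mean $(1+o(1))aw^2/2$ and variance $O(aw^3)$, and $aw\to\infty$. So with probability $1-o(1)$ it has $(1+o(1))w$ vertices and $(1+o(1))aw^2/2$ edges.

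Let $\mathcal F$ be a maximal family of copies of $H$ in $B$ that uses each edge at most $\Delta=\lceil w^{v-2}a^{k-1}L\rceil$ times. Note that $w^{v-2}a^{k-1}\ge1$. If $|\mathcal F|\le w^va^k$, then at most $kaw^2/L$ edges are used $\Delta$ times, and every copy that avoids these edges lies in $\mathcal F$. Lemma \ref{count} therefore gives $\E|\mathcal F|\ge(1-o(1))w^va^k/|\Aut H|$.

Set $\nu(C)=\PR(C\in\mathcal F\mid C\subseteq B)$, with $\nu(C)=0$ when $\lambda^C=0$. Then $\sum_C\nu(C)\lambda^C=\kappa^ku^{-v}\,\E|\mathcal F|$, which gives the first claim. Similarly,
\[
d(S)\le\kappa^{k-|S|}u^{v(S)-v}\Delta=O(\mu L)\,u^{v(S)-2}\kappa^{1-|S|}.
\]
If $S$ lies in a copy of $H$ and $2\le|S|<k$, then $u^{v(S)-2}\le n^{-\gamma}\kappa^{|S|-1}$ by the definition of $m_2'$.
\end{proof}

Let $m$ maximize $Q_mp^m$, so that $Z_n\le(N+1)Q_mp^m$. Suppose that $m\ge n^\gamma M(p)$ for some fixed $\gamma>0$. By Lemma \ref{spread}, each $\lambda_i$ is bounded by $\kappa=pL$ with probability at least $1-1/L$. Lemma \ref{rich}, with a smaller $\gamma$, and Theorem \ref{entropy} now give
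\begin{equation}\label{upper}
0\le\log(Q_mp^m)\le m\log\frac{\ee Np}m-(1-o(1))\frac{\zeta D}k\,m\Big(\frac mN\Big)^{k-1}.
\end{equation}

The lower bound holds in the whole range \eqref{range}. It uses a random greedy process, as in \cite{BB,J2}. We give the available edges martingale weights, a device used for independent sets by Martinsson and Steiner \cite{MaS} and Dhawan et al.\ \cite{Dh}.

\begin{theorem}\label{lower}
Under \eqref{range}, $\log Z_n\ge(1-o(1))F_n$.
\end{theorem}

\begin{proof}
Fix $\delta>0$ with $2\delta<\min\{\eps,1-m_2'/m_2\}$. Mark each copy of $H$ independently with probability $\zeta$. We build graphs $G_t$ and weights $\lambda_t$ for $0\le t\le1$, starting from $G_0=\emptyset$ and $\lambda_0\equiv q$. Let $\Gamma_t(e)$ consist of $e$ and all $f\neq e$ for which some marked copy $C\ni e,f$ has $C\setminus\{e,f\}\subseteq G_t$. Put
\[
Y_t(e)=\sum_{g\in\Gamma_t(e)}\lambda_t(g),\qquad Y_t(e,f)=\sum_{g\in\Gamma_t(e)\cap\Gamma_t(f)}\lambda_t(g).
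\]
Each pair $f$ is added to the graph at rate $\lambda_t(f)$. When it is added, we set $\lambda_t(e)=0$ for all $e$ with $f\in\Gamma_{t-}(e)$. Between additions, $\frac d{dt}\lambda_t(e)=\lambda_t(e)Y_t(e)$. We \emph{stop}, setting all weights to zero, as soon as
\[
\int_0^tY_s(e)\,ds\ge yt^{k-1}+\frac3L\quad\text{for some }e,\qquad\text{or}\qquad\int_0^tY_s(e,f)\,ds\ge n^{-\delta/2}\quad\text{for some }e\ne f.
\]
The graph $G_1$ contains no marked copy. Each weight is a martingale until we stop, and
\begin{equation}\label{cap}
\lambda_t(e)\le q\exp(yt^{k-1}+3/L)\le2p.
\end{equation}
We will show that we stop with probability $O(n^{-10})$.

First, for disjoint sets $S,T$ with $|S\cup T|\le L^5$, we claim that
\begin{equation}\label{product}
\E\big[\one_{T\subseteq G_t}\lambda_t^S\mid\text{marks}\big]\le2q^{|S|}(tq)^{|T|}.
\end{equation}
The product $\lambda_t^S$ grows at logarithmic rate $\sum_{e\in S}Y_t(e)$. By inclusion--exclusion, it jumps to zero at rate at least $\sum_{e\in S}Y_t(e)-\sum_{\{e,f\}\subseteq S}Y_t(e,f)$. So the process
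\[
\Phi_t^{S,T}=\one_{T\subseteq G_t}\lambda_t^S\exp\Big(-\sum_{\{e,f\}\subseteq S\cup T}\int_0^tY_s(e,f)\,ds\Big)
\]
has drift at most $\sum_{g\in T}\Phi_t^{S\cup\{g\},T\setminus\{g\}}$. By induction on $|T|$, its conditional mean is at most $q^{|S|}(tq)^{|T|}$. The exponential factor is at least $1/2$, which proves \eqref{product}.

Next we bound moments of order $r=\lceil L^4\rceil$. Let $U\ni e$ be a set of at most $L^5$ pairs. Give a copy $C\ni e$ the \emph{cost} $\zeta q^{|C\setminus U|}$ if $C\not\subseteq U$, and the cost $1$ otherwise. The total cost of the copies through $e$ is
\begin{equation}\label{cost}
\text{at most }y\text{ over }|C\cap U|=1,\qquad\text{at most }n^{-2\delta}\text{ over }2\le|C\cap U|<k,\qquad L^{O(1)}\text{ over }C\subseteq U.
\end{equation}
For the middle bound, there are $L^{O(1)}$ choices of $S=C\cap U$. By \eqref{qsize}, each contributes $O(yn^{2-v(S)}q^{1-|S|})=O(Ln^{m_2'/m_2-1})$.

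We have
\[
Y_t(e)\le2p+\sum_{C\ni e}\ \sum_{f\in C\setminus\{e\}}\one_{C\text{ marked}}\,\one_{C\setminus\{e,f\}\subseteq G_t}\,\lambda_t(f).
\]
Expand the $r$th power and read the factors of each term in order. Let $U$ consist of $e$ and the pairs met so far. For a pair in $U$, bound its indicator by $1$ and its weight by $2p$. Apply \eqref{product} to the first occurrences, and then average over the marks. A copy not contained in $U$ differs from all earlier copies, so it contributes a factor $\zeta$. Summing over the factors from last to first and using \eqref{cost}, we obtain
\begin{equation}\label{mom1}
\E Y_t(e)^r\le2\big((k-1)yt^{k-2}+n^{-\delta}\big)^r.
\end{equation}

In the same way, $Y_t(e,f)$ is at most $4p$ plus a sum over triples $(C,C',g)$ with $e\in C$, $f\in C'$ and $g\in(C\cap C')\setminus\{e,f\}$. The summand is $\lambda_t(g)$ times the indicator that both copies are marked and $(C\cup C')\setminus\{e,f,g\}\subseteq G_t$. We expand as before, starting from $U=\{e,f\}$. The triples in one factor fall into four classes, and each class contributes at most $n^{-2\delta}L^{O(1)}$.
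\begin{itemize}
\item If $g\in U$, we gain a factor $2p$, and the sums over $C$ and $C'$ are $L^{O(1)}$.
\item If $g\notin U$ and one of the two copies meets $U$ at least twice, we read that copy first and use the middle bound in \eqref{cost}.
\item If $C\cap U=\{e\}$, $C'\cap U=\{f\}$ and $C'\not\subseteq U\cup C$, the middle bound applies to $C'$ and $U\cup C$.
\item Otherwise $C\cap U=\{e\}$ and $C\setminus\{e\}=C'\setminus\{f\}$. Since $H$ has minimum degree at least two, $C$ contains the endpoints of both $e$ and $f$. The total cost is $O(\zeta n^{v-3}q^{k-1})=O(L/n)$.
\end{itemize}
Hence
\begin{equation}\label{mom2}
\E Y_t(e,f)^r\le2n^{-\delta r}.
\end{equation}

By \eqref{mom1}, \eqref{mom2} and Markov's inequality, for each $t$ the bounds $Y_t(e)\le(k-1)yt^{k-2}+2/L$ and $Y_t(e,f)\le2n^{-\delta}$ fail with probability $\ee^{-\Omega(L^2)}$. These variables are at most $N$. So the time integrals of their excesses over the bounds have mean $\ee^{-\Omega(L^2)}$. Markov's inequality and a union bound show that we stop with probability $O(n^{-10})$. In particular $\E\lambda_t(e)=(1-o(1))q$ uniformly in $t$ and $e$.

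Given the marks, the graph $G_1$ together with its arrival times $(t_e)$ has density
\[
\varphi=\prod_{e\in G_1}\lambda_{t_e-}(e)\,\exp\Big(-\int_0^1\sum_e\lambda_t(e)\,dt\Big).
\]
A graph $G$ has no marked copy with probability $\ee^{-\theta\HH(G)}$, so $\E[p^{|G_1|}/\varphi]\le Z_n$. Jensen's inequality and \eqref{cap} give
\[
\log Z_n\ge\E\int_0^1\sum_e\lambda_t(e)\log\frac{\ee p}{\lambda_t(e)}\,dt\ge(1-o(1))Nq\int_0^1\Big(1+y-yt^{k-1}-\frac3L\Big)dt.
\]
The right side is $(1-o(1))F_n$.
\end{proof}

\begin{theorem}\label{main}
Let $H$ be a strictly $2$-balanced Sidorenko graph of minimum degree at least two. Assume \eqref{range} and $Nq\ge n^\eps M(p)$. Then
\[
\lim_{n\to\infty}\frac{\log Z_n}{F_n}=1,\qquad\lim_{n\to\infty}\frac{\PR^{(n)}(X_{12}=1)}q=1.
\]
\end{theorem}

\begin{proof}
Let $m$ maximize $Q_mp^m$. If $m<n^{\eps/2}M(p)$, then $\log Z_n=o(Nq)$, contrary to Theorem \ref{lower}. So \eqref{upper} applies. Write its factor $1-o(1)$ as $t^{k-1}$ with $t\le1$. Taking $x=tm/N$ in \eqref{F} shows that the right side of \eqref{upper} is at most $F_n/t$. Together with Theorem \ref{lower}, this proves the first limit.

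Both $\log Z_n$ and $F_n$ are convex functions of $\log p$, with derivatives $N\PR^{(n)}(X_{12}=1)$ and $Nq$. Replace $p$ by $p\ee^{s(1+y)}$, and let $q_s$ be the new solution of \eqref{q}. By \eqref{qsize}, for small fixed $|s|$ the hypotheses still hold with a smaller $\eps$. The ratio $z=q_s/q$ satisfies $\log z+y(z^{k-1}-1)=s(1+y)$, so $z\to1$ as $s\to0$, uniformly in $n$. Comparing difference quotients and using the first limit, we find for small $s>0$ that
\[
q_{-s}-o(q)\le\PR^{(n)}(X_{12}=1)\le q_s+o(q).
\]
Now let $s\to0$.
\end{proof}

\begin{remark}
For $\theta=\infty$ and $p=\Theta(n^{-1/m_2})$, the first limit is due to Kwan and Pham \cite{KP}; see also \cite{J2}. For every $\theta$, the region in Theorem \ref{main} extends beyond this window by a power of $n$. When $\zeta Dp^{k-1}\to\infty$ inside the region, the edge probability is asymptotic to
\[
\bigg(\frac{\log(\zeta Dp^{k-1})}{(k-1)\zeta D}\bigg)^{1/(k-1)}.
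\]
The speed of decay is then set by $H$ and $\theta$, and the edge parameter enters only through a logarithm. In \cite{YZ} the speed is set by the edge parameter alone.
\end{remark}

\section{Even Cycles}\label{cycles}

Let $H=C_{2\ell}$ with $\ell\ge2$. Then $m_2=(2\ell-1)/(2\ell-2)$ and $m_2'=1$. Put
\[
M=M(p)=n(np)^{1/\ell},\qquad\xi=\zeta^\ell p^{2\ell-1}n^{\ell-1}.
\]
A direct computation gives
\begin{equation}\label{xi}
\zeta D(M/N)^{2\ell-1}\asymp\xi^{1/\ell}.
\end{equation}

The mean-field solution competes with the following construction, used by Morris and Saxton \cite{MS}. Take a graph $B$ on $\lfloor n/s\rfloor$ vertices. Replace each vertex by a set of $s$ vertices, and each edge by a matching between the two corresponding sets. We call the result a \emph{lift} of $B$. A cycle in a lift projects to a closed non-backtracking walk in $B$. So lifts of graphs of girth greater than $2\ell$ contain no $C_{2\ell}$, and lifts of $C_4$-free graphs contain no $C_4$.

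\begin{theorem}\label{boundary}
Let $H=C_{2\ell}$ and assume \eqref{range}.

(i) If $\xi\le n^{-\eps}$, then $\log Z_n\sim F_n$ and $\PR^{(n)}(X_{12}=1)\sim q$.

(ii) If $\xi\ge n^\eps$ and $\ell\in\{2,3,5\}$, then $\log Z_n=n^{o(1)}M$ and $\PR^{(n)}(X_{12}=1)=n^{o(1)}M/N$. These exceed $F_n$ and $q$ by a power of $n$.
\end{theorem}

\begin{proof}
We have $Np\ge n^{\Omega(1)}M$. By \eqref{qsize} and \eqref{xi}, it follows that $Nq\ge n^{\Omega(1)}M$ in case (i) and $Nq\le n^{-\Omega(1)}M$ in case (ii). So (i) follows from Theorem \ref{main}.

In case (ii), let $m$ maximize $Q_mp^m$. If $m\ge n^\gamma M$ for a fixed $\gamma>0$, then \eqref{xi} makes the right side of \eqref{upper} negative, which is impossible. Hence $m\le n^{o(1)}M$ and $\log Z_n\le n^{o(1)}M$.

For $\ell\in\{2,3,5\}$, generalized polygons provide graphs with $w$ vertices, $\Omega(w^{1+1/\ell})$ edges and girth greater than $2\ell$; see \cite{Be} for $\ell=3,5$. Lift such a graph with $s=\lceil\ee^2/p\rceil$, using perfect matchings. Each edge of the base graph contributes a factor $s!\,p^s\ge\ee^s$. So $\log Z_n=\Omega(s(n/s)^{1+1/\ell})=\Omega(M)$.

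Write $Z_n(p)$ to show the dependence on $p$, and note that $\log Z_n(1/N)\le1$. Convexity in $\log p$ gives
\[
\frac{\log Z_n(p)-1}{\log(Np)}\le N\PR^{(n)}(X_{12}=1)\le\log Z_n(\ee p),
\]
which completes the proof.
\end{proof}

For $\theta=\infty$, the exponents in (ii) are essentially contained in \cite{MS}. We next compare $\log Z_n$ with the full approximation of \cite{CDe}, which optimizes over all product measures:
\[
\Lambda_n=\sup_{x\in[0,1]^V}\Big\{\sum_e\Big(x_e\log\frac p{x_e}-(1-x_e)\log(1-x_e)\Big)-\theta\sum_{C\in\HH}x^C\Big\}.
\]

\begin{theorem}\label{naive}
Let $H=C_{2\ell}$ and assume \eqref{range}. If $\xi\le n^{-\eps}$ and $\theta\to0$, then $\Lambda_n\sim\log Z_n$. If $\xi\ge n^\eps$ and $\ell\in\{2,3,5\}$, then $\Lambda_n\le n^{-\Omega(1)}\log Z_n$.
\end{theorem}

\begin{proof}
The Gibbs variational principle gives $\Lambda_n\le\log Z_n$. If $\theta\to0$, then $\theta\sim\zeta$, and the choice $x\equiv q$ gives $\Lambda_n\ge(1-o(1))F_n$. The first claim now follows from Theorem \ref{boundary}(i).

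For the second claim we may assume $x\le p$, since lowering a coordinate to $p$ does not decrease the objective. Let $m=\sum_ex_e$. The first sum in the objective is at most $m\log(\ee Np/m)$. If $m\le pn^{1+1/\ell+\eps/4}$, this is at most $n^{-\Omega(1)}M$. Otherwise, apply Lemma \ref{count} to the random graph with independent edge probabilities $x_e/p$. This gives $\sum_Cx^C\ge(1-o(1))(ND/k)(m/N)^k$. Since $\theta\ge\zeta$, the objective is then at most $(1+o(1))F_n$, as in the proof of Theorem \ref{main}. Theorem \ref{boundary}(ii) completes the proof.
\end{proof}

For the four-cycle we can find the leading constant in the second phase. For $0<u\le1$ put
\[
\psi(u)=-\int_0^1\log(1-tu)\,dt=1+\frac{1-u}u\log(1-u),\qquad c_*=\max_{0<u\le1}\sqrt u\,\ee^{-\psi(u)-1/2}.
\]
The function $\frac12\log u-\psi(u)$ is strictly concave. Its maximizer $u_*=0.5828\ldots$ solves $1-u=\ee^{-3u/2}$. Thus $\psi(u_*)=(3u_*-1)/2$ and $c_*=(1-u_*)\sqrt{u_*}=0.3184\ldots$.

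In the proof we separate the four-cycles that have a diagonal of large codegree from the rest, as Yang \cite{Y1,Y2} does in counting all $C_4$-free graphs. The last entropy step is modelled on Radhakrishnan's proof of Br\`egman's theorem \cite{Ra}.

\begin{theorem}\label{square}
Let $H=C_4$. Assume that $p\le n^{-\eps}$ and $\zeta^2p^3n\ge n^\eps$ for some fixed $\eps>0$. Then
\[
\lim_{n\to\infty}\frac{\log Z_n}{p^{1/2}n^{3/2}}=c_*,\qquad\lim_{n\to\infty}\frac{\PR^{(n)}(X_{12}=1)}{\sqrt{p/n}}=c_*.
\]
\end{theorem}

\begin{proof}
The hypotheses imply $p\ge n^{-1/3}$, so \eqref{range} holds. Here $M=p^{1/2}n^{3/2}$.

For the lower bound, recall that there are $C_4$-free graphs with $w$ vertices and $(\frac12+o(1))w^{3/2}$ edges \cite{ERS}. Lift one with $s\sim u_*/((1-u_*)^2p)$, using matchings of size $j=\lfloor u_*s\rfloor$. By Stirling's formula, each edge of the base graph contributes
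\[
\log\Big(\binom sj^2j!\,p^j\Big)=j\Big(\log\frac{\ee ps}{u_*}-2\psi(u_*)+o(1)\Big)=(2+o(1))u_*s.
\]
Hence $\log Z_n\ge(1-o(1))u_*s(n/s)^{3/2}=(c_*-o(1))M$.

For the upper bound, let $m$ maximize $Q_mp^m$, and use the notation of Section \ref{hyper}. By the lower bound and the proof of Theorem \ref{boundary}, $M/L^2\le m\le n^{o(1)}M$. Put $R=\sqrt{n/p}$, so that
\[
M=pnR=p^2R^3,\qquad\zeta p^2R=\xi^{1/2}\ge n^{\eps/2}.
\]
Let $\delta=\eps/100$, and fix $\gamma>0$ sufficiently small in terms of $\delta$. The symbol $\lesssim$ hides factors $n^{O(\gamma)}$, with absolute constants in the exponent.

\medskip\noindent\emph{Step 1: conditioning.} Let $\delta'>0$ be small and fixed, and let $\zeta\mu\ge n^{\eps/4}$. Since $Q_m\ge1$, Theorem \ref{entropy} shows that the probability that $\lambda_i$ is $(\mu,\delta')$-rich has average $n^{-\Omega(1)}$ over $m/L^3\le i\le2m/L^3$. The average of $h_i-h_{i+1}$ over this range is $O(L^4/m)$. Step 2 uses three deterministic pairs $(\mu,\delta')$. Fix $i$ in the range so that all three probabilities are $n^{-\Omega(1)}$ and
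\begin{equation}\label{info}
h_i-h_{i+1}=O(L^4/m).
\end{equation}
Write $\eta=\eta_i$, $\pi=\pi_i$ and $\lambda=\lambda_i$. Call $\eta$ \emph{typical} if $\lambda$ is rich for none of the three pairs, $\lambda\le pn^\gamma$, and $\PR(e,f\in G\mid\eta)\le p^2n^\gamma$ for all distinct $e,f\notin\eta$. By Lemma \ref{spread}, $\eta$ is typical with probability $1-n^{-\Omega(1)}$. Steps 2--4 concern typical $\eta$, and expectations over $\eta$ there are restricted to this event. The \emph{mass} of a set of pairs is the sum of $\lambda$ over it.

\medskip\noindent\emph{Step 2: a graph that carries most of the mass.} The pairs with $\lambda(e)<pn^{-\gamma}$ have mass less than $m/L^3$. Otherwise some $\lambda'\le\min\{\lambda,pn^{-\gamma}\}$ has total $m/L^3\ge n^{\gamma/3}M(pn^{-\gamma})$. Apply Lemma \ref{rich} to $\lambda'$, and multiply the resulting $\nu(C)$ by $(\lambda')^C/\lambda^C$. This shows that $\lambda$ is $(\mu,\gamma/9)$-rich with $\mu=n^{o(1)}p^2R$. We take this as the first pair, and so have a contradiction.

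Let $A$ be the graph formed by the remaining pairs. It has at most $n^{1+2\gamma}R$ edges. Split its vertices of large degree into several vertices, sharing out their edges, so that all degrees are at most $n^{3\gamma}R$. This can be done with $(1+o(1))n$ vertices in total. From now on $A$ denotes the split graph, with its edges identified with the original pairs. Two vertices that come from the same vertex are not adjacent and have no common neighbour. So every four-cycle of $A$ belongs to $\HH$. Deleting $O(n^{1-3\gamma}R)$ edges from $A$ loses mass at most $mn^{-\gamma}$, and we call such a deletion \emph{cheap}.

Let $a=\pm3\delta$ and $\Theta=n^aR^4$. We claim the following. If $\mathcal C$ is a family of four-cycles of $A$ in which any two edges lie together in $\lesssim n^{a-3\delta}R$ members, then after a cheap deletion fewer than $\Theta$ members remain. To see this, take a maximal subfamily that uses each edge at most $\Delta=\lceil\Theta n^{3\gamma-1}/R\rceil$ times. If it has fewer than $\Theta$ members, delete the at most $4\Theta/\Delta$ edges that are used $\Delta$ times. Otherwise let $\nu$ be its indicator, and put $\mu=\Theta p^4n^{-4\gamma}/m=n^{a+O(\gamma)}p^2R$. Then $\sum_C\nu(C)\lambda^C\ge\mu m$. For $|S|=1,2,3$ respectively,
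\[
d(S)\lesssim p^3\Delta\lesssim\mu,\qquad d(S)\lesssim p^2n^{a-3\delta}R\lesssim n^{-3\delta}\mu,\qquad d(S)\lesssim p\le n^{-\eps}\mu.
\]
So $\lambda$ is $(\mu,\delta)$-rich. The two values of $a$ give the other two pairs in Step 1, and the claim follows.

Apply the claim with $a=3\delta$ to all four-cycles of $A$. Then call a pair of vertices \emph{heavy} if it has at least $n^{-6\delta}R$ common neighbours. The number of heavy pairs is at most $B=O(n^{15\delta}R^2)$. Call a four-cycle \emph{light} if neither diagonal is heavy. Apply the claim with $a=-3\delta$, so that fewer than $n^{-3\delta}R^4$ light cycles remain. Finally, repeatedly delete vertices of degree below $n^{-3\gamma}R$, which is again cheap. Now every degree in $A$ lies between $n^{-3\gamma}R$ and $n^{3\gamma}R$, and the mass outside $A$ is $O(m/L^3)$.

\medskip\noindent\emph{Step 3: sets of edges that exclude each other.} For a walk $(x,z,y)$ in $A$, let $b(x,z,y)$ be the probability, given $\eta$, that $xz\in G$ and that some $z'\ne z$ has $xz'\in G\cap A$ and $z'y\in A$. We claim that
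\begin{equation}\label{exclude}
\E\sum_{(x,z,y)}\frac{b(x,z,y)}{\deg z}\le mn^{-2\delta}.
\end{equation}
The walks with $x=y$ or with $xy$ heavy contribute $\lesssim(n+B)p\lesssim n^{1+15\delta}$, whereas $M\ge n^{4/3}$. The event that $xzyz'$ is a light cycle contributes $\lesssim n^{-3\delta}R^4p^2/R=n^{-3\delta}M$. The only other possibility is that $zz'$ is heavy. It contributes at most $2\,\E\sum c_{zz'}$, where the sum runs over heavy pairs and $c_{zz'}$ is the codegree in $G\cap A$. Since $\sum c_{zz'}(c_{zz'}-1)\le4\HH(G)$, the Cauchy--Schwarz inequality and \eqref{few} give
\[
\E\sum c_{zz'}\le B+2\sqrt{Bm\log N/\zeta}.
\]
As $B/(\zeta M)=O(n^{15\delta}\xi^{-1/2})=O(n^{-35\delta})$, this proves \eqref{exclude}.

Call the walk $(x,z,y)$ \emph{clean} if $b(x,z,y)\le n^{-\delta}\lambda(xz)$. Let $K_{xy}$ be the set of edges $xz$ for which $(x,z,y)$ is clean, and let $U_{xy}$ be its mass. Recall that $\PR(e\in G\mid\eta)=(1-o(1))\lambda(e)$ for $e\in A$. Hence
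\begin{equation}\label{single}
\PR(G\cap K_{xy}=\{e\}\mid\eta)=(1-o(1))\lambda(e)\qquad(e\in K_{xy}),
\end{equation}
and in particular $U_{xy}\le1+o(1)$.

Call an oriented edge $(x,z)$ of $A$ \emph{good} if $(x,z,y)$ is clean for at least $(1-1/L)\deg z$ vertices $y$. By \eqref{exclude}, the oriented edges that are not good have expected mass at most $mLn^{-\delta}$. For a good $(x,z)$, choose among the clean walks $(x,z,y)$ one that maximizes $U_{xy}$. Put $K(x,z)=K_{xy}$ and $u(x,z)=\min\{1,U_{xy}\}$. Then
\begin{equation}\label{pack}
\sum_{(x,z)\text{ good}}\frac{\lambda(xz)\deg z}{u(x,z)}\le(1+o(1))\sum_{(x,z,y)\text{ clean}}\frac{\lambda(xz)}{U_{xy}}\le(1+o(1))n^2,
\end{equation}
because each ordered pair $(x,y)$ contributes at most $1$ to the middle sum.

\medskip\noindent\emph{Step 4: the two ends of an edge are nearly independent.} Let $e=xz$ be good in both orientations. Write $K=K(x,z)$, $K'=K(z,x)$, $u_e=u(x,z)$ and $u_e'=u(z,x)$. Note that $K\cap K'=\{e\}$. Let $\pi(f,f')$ be the law of $(W_{i+1},W_{i+2})$ given $\eta$, and put
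\[
\operatorname{err}(e)=m^2\sum_{f\in K,\ f'\in K'}\big(\pi(f,f')-(1+1/L)\pi(f)\pi(f')\big)_+.
\]
A pair $(f,f')$ occurs here for at most four edges $e$, since $e$ joins an endpoint of $f$ to an endpoint of $f'$. Also $(g-1-1/L)_+\le4L(g\log g-g+1)$ for all $g\ge0$. Together with \eqref{info}, this gives
\[
\E\sum_e\lambda(e)\operatorname{err}(e)\le16Lpn^\gamma m^2(h_i-h_{i+1})\lesssim pm.
\]
Let $A^*$ be the set of edges that are good in both orientations and have $\operatorname{err}(e)\le1/L$. Put $A^*=\emptyset$ if $\eta$ is not typical. The expected mass outside $A^*$, now over all $\eta$, is $O(m/L^3)$.

Let $e\in A^*$, $i\le j<m$ and $t=(j-i)/(m-i)$, and condition on $\eta$. By \eqref{single}, $\eta_j$ meets $K$ with probability at least $tu_e-o(1)$, and it meets $K'$ with probability at least $tu_e'-o(1)$. It meets both with probability at most
\[
\lambda(e)+t^2m^2\sum_{f\in K,\ f'\in K'}\pi(f,f')\le t^2u_eu_e'+o(1).
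\]
So $\eta_j$ avoids $K\cup K'$ with probability at most $(1-tu_e)(1-tu_e')+o(1)$. If we condition further on $W_{j+1}=e$, then \eqref{single} shows that $\eta_j$ avoids $K\cup K'$ with probability $1-o(1)$. By the data processing inequality, the relative entropy of this conditioned law of $\eta_j$ with respect to its law given $\eta$ is at least
\begin{equation}\label{gain}
-\log(1-tu_e)-\log(1-tu_e')-o(1),
\end{equation}
uniformly for $t$ bounded away from $1$.

\medskip\noindent\emph{Step 5: summing the entropies.} By \eqref{chain}, $h_i-h_j$ is the average of these relative entropies over $\eta$ and over $e$ with law $\pi$. All of them are nonnegative. Summing \eqref{gain} over $j$ gives
\[
\sum_{j\ge i}(h_i-h_j)\ge\E\sum_{e\in A^*}\lambda(e)\big(\psi(u_e)+\psi(u_e')\big)-o(m).
\]
Moreover $\sum_{j<i}h_j\le i\log N=o(m)$. Let $p'\in\{p,\ee p\}$. Then
\[
mh_i-\log m!+m\log p'\le\E\sum_e\lambda(e)\log\frac{\ee p'}{\lambda(e)}.
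\]
A set of pairs of mass $m'$ contributes at most $m'\log N+1$ to this sum. So the pairs outside $A^*$ contribute at most $o(m)$, and \eqref{chain} yields
\begin{equation}\label{bethe}
\log Q_m+m\log p'\le\E\sum_{(x,z)}\lambda(xz)\Big(\frac12\log\frac{\ee p'}{\lambda(xz)}-\psi(u(x,z))\Big)+o(m).
\end{equation}
Here the sum runs over both orientations of the edges of $A^*$. The inequality $\log s\le s/\ee$ and the definition of $c_*$ give
\[
\lambda\Big(\frac12\log\frac{\ee p'}\lambda-\psi(u)\Big)\le\sqrt{p'\lambda}\,\ee^{-\psi(u)-1/2}\le c_*\sqrt{p'\lambda/u}.
\]
By the Cauchy--Schwarz inequality and \eqref{pack},
\[
\sum_{(x,z)}\sqrt{\frac{\lambda(xz)}{u(x,z)}}\le\bigg(\sum_{(x,z)}\frac{\lambda(xz)\deg z}{u(x,z)}\bigg)^{1/2}\bigg(\sum_{(x,z)}\frac1{\deg z}\bigg)^{1/2}\le(1+o(1))n^{3/2}.
\]
So the right side of \eqref{bethe} is at most $(c_*+o(1))\sqrt{p'}\,n^{3/2}+o(m)$. Since $Q_mp^m\ge1$, the choice $p'=\ee p$ shows that $m=O(M)$. The choice $p'=p$ then gives $\log Z_n\le(c_*+o(1))M$, which proves the first limit.

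For each fixed $s$, the first limit applied to $p\ee^s$ reads $\log Z_n(p\ee^s)/M\to c_*\ee^{s/2}$. These functions of $s$ are convex, so their derivatives at $0$ converge. Thus $N\PR^{(n)}(X_{12}=1)\sim c_*M/2$, which is the second limit.
\end{proof}

\begin{remark}
Three limitations remain. We do not describe the transition inside the strip $\xi=n^{o(1)}$. For $\ell\notin\{2,3,5\}$ the upper bounds in Theorem \ref{boundary}(ii) still hold, but our lower bound would need the Erd\H os girth conjecture. For graphs other than cycles, we do not claim that the region in Theorem \ref{main} is optimal.
\end{remark}

\end{document}
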